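# Optimal Multi-Perturbation Experimental Design for Submodular Objectives in Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments that perturb several variables at once can speed up causal structure learning. For a batch of $m$ interventions with at most $q$ targets each, Sussex, Krause and Uhler approximate the expected number of oriented edges within a factor $1-e^{-1/e}\approx 0.308$. They obtain no constant factor for information gain. We extend their theorem to every monotone submodular function of the edges cut by the batch. This class contains infinite-sample information gain under any prior and all monotone submodular utilities of the oriented edges. For the whole class we obtain the factor $1-1/e-\epsilon$ when $m\ge3$, and the factors $0.597$ and $0.482$ when $m=2$ and $m=1$. Exceeding $1-1/e$ is NP-hard, already for information gain under the uniform prior.

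## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). The remaining edge directions must be learned from interventions, which are costly and often run in parallel. Perturbing several variables in one experiment saves resources, but the targets interfere: an edge with both endpoints perturbed is not observed directly.

Sussex, Krause and Uhler [1] study this trade-off for DAGs on $p$ nodes. Their main result (Theorem 2 of [1]) is a $(1-e^{-1/e})$-approximation for the expected weight of the oriented edges. Its proof needs the objective to be submodular in the targets of a single intervention, and they show that this can fail for information gain. For that objective their Theorem 3 guarantees only a fraction of about $mq/(p\log p)$ of the initial entropy.

We enlarge the class of objectives in their main theorem and raise its constant.

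| | Objectives | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|---|
| Theorem 2 of [1] | weight of oriented edges | 0.308 | 0.308 | 0.308 |
| Theorem 2 below | all edge-submodular objectives, including information gain | 0.482 | 0.597 | $1-1/e-\epsilon$ (optimal) |

The key step is a bound on the interference between targets. We sample targets with replacement along a greedy path. Repeated draws use no budget, so the path can be continued for longer. We show that, for $m\ge 3$, the extra value pays for all of the interference.

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 gives the algorithm, its guarantee and the matching lower bound. Proofs are in the appendix.

## 2 Background and Problem Statement

**Causal DAGs.** As in [1], we assume faithfulness, no hidden confounders, hard interventions and infinitely many samples per intervention. Let $\mathcal G$ be the class of DAGs on $V=[p]$ that remain possible after the observational data and any past interventions $\xi'$. Let $H=(V,E)$ be the undirected part of its essential graph. For $Z\subseteq V$, write $E(Z)$, $E[Z]$ and $\partial Z$ for the edges of $H$ with at least one, both, and exactly one endpoint in $Z$.

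**Interventions.** An intervention is a set $I\subseteq V$. The set $C_{m,q}$ consists of the batches of at most $m$ interventions, each of size at most $q$, where $1\le m,q\le p$. A batch $\xi$ directly reveals the directions of
$$\operatorname{cut}(\xi)=\bigcup_{I\in\xi}\partial I .$$
If the true DAG is $G$, the batch leaves the essential graph $\mathrm{Ess}^{\xi\cup\xi'}(G)$. Let $R(\xi,G)\subseteq E$ be the set of newly directed edges in that graph.

**Objectives.** Let $G$ be drawn from a prior on $\mathcal G$.

**Objective 1 (Utility of oriented edges).** For a monotone submodular $u:2^E\to\mathbb R$ with $u(\emptyset)=0$,
$$F_u(\xi)=\mathbb E_G\,u(R(\xi,G)).$$

Additive $u$ gives the edge-orientation objective $F_{\rm EO}$ of [1]. A non-additive example is the number of pathways in which at least one edge gets oriented.

**Objective 2 (Information gain).** $F_{\rm IG}(\xi)$ is the mutual information between $G$ and $\mathrm{Ess}^{\xi\cup\xi'}(G)$.

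Under the uniform prior, $F_{\rm IG}(\xi)=F_\infty(\xi)-F_\infty(\emptyset)$. Here $F_\infty(\xi)=-\mathbb E_G\log_2|\mathrm{Ess}^{\xi\cup\xi'}(G)|$ is the infinite-sample objective of [1], and $|\cdot|$ counts the DAGs in the class. The empirical prior on a multiset of DAGs gives their objective $\tilde F_\infty$ in the same way.

**Choosing interventions.** For an objective $F$, let $\xi^*$ maximize $F$ over $C_{m,q}$. Put $k=mq$ and
$$f(Z)=F(\{\{v\}:v\in Z\}),\qquad f^*=\max_{|Z|\le k}f(Z).$$
Thus $f^*$ is the best value of $mq$ separate single-node experiments. We assume that $f(V)$ is known and positive.

An *evaluation* takes two families of interventions $\xi,\zeta$ and returns a fresh random number in $[0,f(V)]$ with mean $F(\xi\cup\zeta)-F(\zeta)$. For $F_u$ this takes one draw from the prior and two calls each to $R$ and $u$. For $F_{\rm IG}$ under the uniform prior it takes one draw and two class sizes, all computable in polynomial time [2]. For a prior given as a list, both objectives can be computed directly.

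## 3 Related Work

Ghassami et al. [3] and Agrawal et al. [4] analyze greedy algorithms with factor $1-1/e$ for single-node interventions, for edge orientation and mutual information respectively. Sussex et al. [1] choose multi-node interventions one at a time by non-monotone submodular maximization. Replacing their subroutine with Feldman's $0.432$-approximation for symmetric submodular functions [5] would give $1-e^{-0.432}\approx0.351$. We know of no earlier constant factor for information gain with unrestricted $q$.

Hauser and Bühlmann [6] characterize interventional essential graphs. Choo and Shiragur [7] describe which single-node interventions orient a given edge. The blocks in our proof of Lemma 1 are a multi-node version of that description.

Our algorithm uses the Poisson parametrization of measured continuous greedy, due to Feldman, Naor and Schwartz [8]. They also observed that this process can be run beyond time one. We implement it with the decreasing thresholds of Badanidiyuru and Vondrák [9]. The new ingredient is the interference bound of Lemmas 3 and 4.

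## 4 A Greedy Algorithm for Experiment Design

We select the targets of the whole batch first and then distribute them at random among the interventions. The analysis needs one property of the objective.

**Definition 1.** $F$ is *edge-submodular* if $F(\xi)=h(\operatorname{cut}(\xi))$ for some monotone submodular $h:2^E\to\mathbb R$ with $h(\emptyset)=0$.

In this case $f(Z)=h(E(Z))$ is monotone submodular. Every cut edge touches a target, so $f^*\ge F(\xi^*)$. The algorithm never accesses $h$ itself.

**Lemma 1.** *For every prior, $F_u$ and $F_{\rm IG}$ are edge-submodular.*

### 4.1 Optimizing Edge-submodular Objectives

Given $Z\subseteq V$ and an integer $N\ge\max(|Z|,k)$, the procedure $\mathrm{Deal}(Z,N)$ places the nodes of $Z$ in distinct, uniformly random slots out of $N$. The first $k$ slots form $m$ interventions of $q$ slots each. Nodes in the other slots are discarded. The result always lies in $C_{m,q}$.

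**Lemma 2.** *If $\kappa\in[0,1]$ and $\kappa\ge(1+1/m)k/N-1$, then*
$$\mathbb E\,F(\mathrm{Deal}(Z,N))\ \ge\ \frac kN\Big[f(Z)-\kappa\big(f(Z)-h(\partial Z)\big)\Big].$$

We call $f(Z)-h(\partial Z)$ the *interference* of $Z$. It is the value lost by perturbing all of $Z$ together instead of one node at a time.

Lemma 2 already gives a constant factor. Choose up to $N=(m+1)q$ nodes by the ordinary greedy algorithm for $f$, and take $\kappa=0$. The resulting factor is $\frac m{m+1}(1-e^{-1-1/m})\ge0.432$. To reach $1-1/e$ we must control the interference, and we do so by choosing $Z$ at random.

For $y\in[0,\infty)^V$, let $Z(y)$ contain each $v$ independently with probability $1-e^{-y_v}$. Define
$$P(y)=\mathbb E f(Z(y)),\qquad s(y)=\mathbb E|Z(y)|,$$
$$\Delta_v(y)=\frac{\partial P}{\partial y_v}=\mathbb E\big[f(Z(y)\cup\{v\})-f(Z(y))\big].$$
Let $(y-\ell)^+$ be the vector with entries $\max(y_v-\ell,0)$.

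**Lemma 3.** *For every $y$, the expected interference of $Z(y)$ is at most $\int_0^\infty e^{-\ell}P((y-\ell)^+)\,d\ell$.*

**Definition 2.** Let $y(t)$, $0\le t\le T$, start at $0$ and consist of finitely many segments, each raising one coordinate at unit speed. Put $g(t)=P(y(t))$. For $\lambda\ge1$, the path is *$\lambda$-greedy* if $\max_v\Delta_v(y(t))\le\lambda g'(t)$ inside every segment.

**Lemma 4.** *If $y=y(T)$ is the endpoint of a $\lambda$-greedy path, the expected interference of $Z(y)$ is at most $\lambda\,g(T-s(y))$.*

To see how this is used, take $\lambda=1$, stop when $s(y)=k$, and ignore fluctuations of $|Z(y)|$. The usual greedy analysis, applied to the last $k$ units of time, gives
$$g(T)\ge(1-1/e)f^*+g(T-k)/e .$$
By Lemmas 2 and 4, dealing loses at most $g(T-k)/m$. The surplus covers this loss whenever $m\ge e$.

For $m\le2$ we select more nodes and keep only a fraction $\theta$ of them. Set
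$$\theta=\begin{cases}0.592&m=1,\\0.88&m=2,\\1&m\ge3,\end{cases}\qquad\alpha_m=\theta\,(1-e^{-1/\theta}).$$
Then $\alpha_1>0.482$, $\alpha_2>0.597$, and $\alpha_m=1-1/e$ for $m\ge3$.

> **Algorithm 1: Poisson Greedy (PG)**
>
> **Input:** objective $F$, constraints $C_{m,q}$, step size $\delta$.
>
> 1. Set $y\leftarrow0$.
> 2. For each threshold $\tau=f(V),(1-\delta)f(V),(1-\delta)^2f(V),\dots$ with $\tau\ge\delta f(V)/p$, and for each $v\in V$ in turn:
>    - While a fresh estimate of $\Delta_v(y)$ is at least $\tau$, raise $y_v$ continuously by $\delta$.
>    - Go to step 3 at the moment $s(y)$ reaches $k/\theta$.
> 3. Draw $Z\sim Z(y)$ and set $N=\max(|Z|,\lceil k/\theta\rceil)$.
>
> **Output:** $\mathrm{Deal}(Z,N)$.

**Theorem 1.** *Let $F$ be edge-submodular and $\epsilon\in(0,1)$. With $\delta=\Theta(\epsilon)$ and $O(p^2\epsilon^{-4}\log(p/\epsilon))$ evaluations, PG returns $\xi\in C_{m,q}$ such that*
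$$\mathbb E\,F(\xi)\ge\Big(\alpha_m-\epsilon-\frac2{\sqrt{mq}}\Big)f^*.$$

The last error term matters only when $mq$ is small enough for exhaustive search. This gives our main result.

**Theorem 2.** *Fix $\epsilon>0$. There is a randomized algorithm, using polynomial time and polynomially many evaluations, that for every edge-submodular $F$ and all $m,q$ returns $\xi\in C_{m,q}$ with*
$$\mathbb E\,F(\xi)\ge(\alpha_m-\epsilon)F(\xi^*).$$
*In particular, for $m\ge3$ the factor is $1-1/e-\epsilon$ for both $F_u$ and $F_{\rm IG}$.*

The error here is relative, whereas in [1] it is additive. When $mq<16/\epsilon^2$, the degree of the polynomial depends on $\epsilon$.

### 4.2 The Mutual Information Objective

For $m\ge3$ the constant in Theorem 2 cannot be improved.

**Theorem 3.** *For every fixed $m\ge1$ and $\epsilon>0$, it is NP-hard to approximate $\max_{\xi\in C_{m,q}}F_{\rm IG}(\xi)$ within a factor $1-1/e+\epsilon$. This holds for the uniform prior on an observational MEC.*

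The proof of Lemma 1 also settles a question from [1]. After their counterexample for $\tilde F_\infty$, the authors conjecture that submodularity in the targets does hold under the uniform prior on the whole class.

**Proposition 1.** *For every $\xi$, the function $I\mapsto F_\infty(\xi\cup\{I\})$ is submodular.*

## 5 Conclusions

Diminishing returns in the cut edges suffice for near-optimal multi-perturbation design. With three or more interventions, the optimal factor $1-1/e$ is attainable up to $\epsilon$ for this class of objectives, and for information gain in particular. We have not determined the optimal factors for this class when $m\le2$. Our results are theoretical and do not cover finite samples.

## References

[1] S. Sussex, A. Krause, C. Uhler. Near-optimal multi-perturbation experimental design for causal structure learning. NeurIPS, 2021.

[2] M. Wienöbst, M. Bannach, M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. JMLR 24, 2023.

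[3] A. Ghassami, S. Salehkaleybar, N. Kiyavash, E. Bareinboim. Budgeted experiment design for causal structure learning. ICML, 2018.

[4] R. Agrawal, C. Squires, K. Yang, K. Shanmugam, C. Uhler. ABCD-Strategy: Budgeted experimental design for targeted causal structure discovery. AISTATS, 2019.

[5] M. Feldman. Maximizing symmetric submodular functions. ACM Transactions on Algorithms 13, 2017.

[6] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. JMLR 13, 2012.

[7] D. Choo, K. Shiragur. Subset verification and search algorithms for causal DAGs. AISTATS, 2023.

[8] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[9] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[10] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

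[11] U. Feige. A threshold of ln n for approximating set cover. JACM 45, 1998.

## Appendix

### A.1 Background on Essential Graphs and Submodularity

Call an orientation *moral* if it is acyclic and the parents of every node form a clique. A moral orientation of a connected chordal graph has a unique source, and every node is the source of some moral orientation. We use two results from [6, Theorems 10 and 18, Proposition 16].

- **(H1)** Two members of $\mathcal G$ are $\xi\cup\xi'$-equivalent exactly when they agree on $\operatorname{cut}(\xi)$.
- **(H2)** An interventional essential graph is a chain graph with chordal chain components and no induced subgraph $a\to b-c$. Its members are obtained by choosing a moral orientation of each chain component independently.

We also use a standard inequality [10]. Let $h$ be monotone submodular with $h(\emptyset)=0$, let $E_1\subseteq E_2$, and let $a\ge b\ge0$. Suppose a random set $A$ contains each element of $E_1$ with probability at least $a$, and each element of $E_2$ with probability at least $b$. Then
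$$\mathbb E\,h(A)\ge a\,h(E_1)+b\,\big(h(E_2)-h(E_1)\big).\tag{1}$$
To see this, order $E_2$ with $E_1$ first, and let $w_e\ge0$ be the marginal value of $e$ given its predecessors. Then $h(A)\ge\sum_{e\in A\cap E_2}w_e$, and taking expectations gives (1).

Applying (1) to $f$ and a random $k$-subset of a set $S$ gives
$$f(S)\le\max(1,|S|/k)\,f^*.\tag{2}$$

### A.2 Proof of Lemma 1

For $F_{\rm IG}$, let $h(A)$ be the joint entropy of the directions of the edges in $A$. This is monotone submodular, and $F_{\rm IG}(\xi)=h(\operatorname{cut}(\xi))$ by (H1).

For $F_u$, fix $G$ and count parents only along edges of $H$. A *block* is a set $B\subseteq V$, connected in $H$, whose nodes all have the same parents outside $B$.

**Claim.** An edge $e\in E$ is missing from $R(\xi,G)$ if and only if $e\in E[B]$ for some block $B$ with $E[B]\cap\operatorname{cut}(\xi)=\emptyset$.

Suppose $e\notin R(\xi,G)$, and let $B$ be its chain component in $\mathrm{Ess}^{\xi\cup\xi'}(G)$. All edges inside $B$ are undirected, so they lie in $E$ and are uncut. Let $a\notin B$ be a parent of $b\in B$, and let $c\in B$ be adjacent to $b$. By (H2), $a$ is adjacent to $c$, and the chain graph property forces $a\to c$. This edge lies in $E$, because $a$ and $c$ are in one component of $H$. By connectivity, $B$ is a block.

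Conversely, let $B$ be a block as in the claim, with outside parent set $Q$. Replace the orientation of $H[B]$ by a moral one that reverses $e$. The set $Q$ is a clique joined to all of $B$, so parent sets remain cliques. A new directed cycle would contain a path that leaves $B$ at some node $b$ and stays outside $B$ until it reaches some $a\in Q$. Together with $a\to b$, this path would be a cycle in $G$. The new orientation is therefore moral, and it agrees with $G$ on $\operatorname{cut}(\xi)$. By (H1) and (H2), $e\notin R(\xi,G)$. This proves the claim.

The component of $H$ containing $e$ is a block. If two blocks contain $e$, the component of their intersection that contains $e$ is also a block. Indeed, an outside parent of that component lies outside one of the two blocks, so it is a parent of all nodes of the component. Hence there is a smallest block $B(e,G)$ containing $e$, and
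$$e\in R(\xi,G)\iff E[B(e,G)]\cap\operatorname{cut}(\xi)\ne\emptyset.\tag{3}$$

Define $\rho_G(A)=\{e:E[B(e,G)]\cap A\neq\emptyset\}$. This map preserves unions, so $u\circ\rho_G$ is monotone submodular. By (3), we may take $h(A)=\mathbb E_G\,u(\rho_G(A))$. ∎

### A.3 Proof of Lemma 2

Put $\vartheta=k/N$. An edge of $\partial Z$ is cut with probability $\vartheta$. An edge of $E[Z]$ is uncut only if its endpoints join the same intervention or are both discarded. Two given nodes of $Z$ both land in a given set of $j$ slots with probability at most $(j/N)^2$. So such an edge is cut with probability at least
$$1-\frac{\vartheta^2}m-(1-\vartheta)^2=\vartheta\big(2-(1+1/m)\vartheta\big)\ge\vartheta(1-\kappa).$$
Apply (1) with $E_1=\partial Z$, $E_2=E(Z)$, $a=\vartheta$ and $b=\vartheta(1-\kappa)$. ∎

### A.4 Proof of Lemma 3

Give each node the *level* $L_v=y_v-X_v$, where the $X_v$ are independent exponential variables of mean one. The levels are almost surely distinct. For $\ell\ge0$, the set $Z_\ell=\{v:L_v>\ell\}$ has the law of $Z((y-\ell)^+)$. Take $Z=Z_0$.

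For $v\in Z$, let $D_v$ be the set of edges from $v$ to $V\setminus Z$, and put
$$\gamma_v=f(Z_{L_v}\cup\{v\})-f(Z_{L_v}),\qquad\gamma'_v=h(E(Z_{L_v})\cup D_v)-h(E(Z_{L_v})).$$
Telescoping gives $\sum_{v\in Z_\ell}\gamma_v=f(Z_\ell)$ for every $\ell\ge0$.

Build $\partial Z$ by adding the sets $D_v$ in decreasing order of level. The edges added before $D_v$ lie in $E(Z_{L_v})$. Submodularity therefore gives $h(\partial Z)\ge\sum_{v\in Z}\gamma'_v$.

Now condition on $L_v=\ell>0$ and on the set $Z_\ell$. This fixes $\gamma_v$. Each node $w\notin Z_\ell\cup\{v\}$ lies outside $Z$ with conditional probability
$$\Pr(L_w\le0\mid L_w\le\ell)=e^{-\min(y_w,\ell)}\ge e^{-\ell}.$$
So $D_v$ contains each edge of $E(\{v\})\setminus E(Z_\ell)$ with probability at least $e^{-\ell}$. Applying (1) to $A\mapsto h(E(Z_\ell)\cup A)-h(E(Z_\ell))$ shows that the conditional mean of $\gamma_v'$ is at least $e^{-\ell}\gamma_v$. Hence
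$$\mathbb E[f(Z)-h(\partial Z)]\le\mathbb E\sum_{v\in Z}(1-e^{-L_v})\gamma_v=\int_0^\infty e^{-\ell}\,\mathbb E\sum_{v\in Z_\ell}\gamma_v\,d\ell=\int_0^\infty e^{-\ell}P((y-\ell)^+)\,d\ell .\qquad∎$$

### A.5 Proof of Lemma 4

For any $S\subseteq V$ and any time $t$ inside a segment, monotonicity and submodularity give
$$f(S)\le g(t)+\sum_{v\in S}\Delta_v(y(t))\le g(t)+\lambda|S|\,g'(t).\tag{4}$$

We apply (4) at a different time for each level. Define
$$b(\ell)=s((y-\ell)^+),\qquad t(\ell)=\int_\ell^\infty b(r)\,dr.$$
Since $\sum_vy_v=T$,
$$t(0)=\sum_v\big(y_v-1+e^{-y_v}\big)=T-s(y).$$
Let $\bar y=\max_vy_v$. On $[0,\bar y]$, the function $t(\ell)$ decreases strictly to $0$, with derivative $-b(\ell)$.

Average (4) over $S\sim Z((y-\ell)^+)$ at time $t(\ell)$, and use $\lambda\ge1$. For all but finitely many $\ell\in[0,\bar y]$ we obtain
$$e^{-\ell}P((y-\ell)^+)\le\lambda e^{-\ell}\big[g(t(\ell))+b(\ell)g'(t(\ell))\big]=-\lambda\frac d{d\ell}\big[e^{-\ell}g(t(\ell))\big].$$
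For $\ell\ge\bar y$ the left side vanishes. The integral in Lemma 3 is therefore at most $\lambda g(t(0))$. ∎

### A.6 Proof of Theorem 1

Set $\delta=\min(\epsilon/6,1/2000)$ and
$$\lambda=\frac{e^\delta(1+\delta)}{(1-\delta)^2}\le1+5\delta\le1.0025,\qquad\kappa=(1+1/m)\theta-1.$$
For $m=1$, $m=2$ and $m\ge3$, the value of $\kappa$ is $0.184$, $0.32$ and $1/m$. In the same cases $e^{-1/\theta}$ exceeds $0.1846$, $0.3209$ and $0.367$. Thus
$$0\le\kappa\le\lambda\kappa\le e^{-1/\theta}.\tag{5}$$

**Estimates.** Call the test in step 2 *wrong* if it passes while $\Delta_v<(1-\delta)\tau$, or fails while $\Delta_v>(1+\delta)\tau$. Each estimate averages $O(f(V)\tau^{-1}\delta^{-2}\log(p/\delta))$ evaluations, with a fresh draw of $Z(y)$ for each. By the Chernoff bound, a test is wrong with probability at most $(\delta/p)^{10}$.

Suppose no test has been wrong so far. Every $\Delta_v$ is nonincreasing in $y$ and is initially at most $f(V)$. So throughout the round with threshold $\tau$,
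$$\max_v\Delta_v\le\frac{1+\delta}{1-\delta}\,\tau .$$
Raising $y_v$ by $\delta$ multiplies $\Delta_v$ by $e^{-\delta}$. Hence $g'\ge e^{-\delta}(1-\delta)\tau$ during a raise, and the path is $\lambda$-greedy. It also follows that each node is raised at most five times per round. If this count is ever exceeded, we abort and return the empty batch.

There are $O(\delta^{-1}\log(p/\delta))$ rounds with $O(p)$ tests each, so with probability at least $1-\delta$ no test is wrong. The sum of $f(V)/\tau$ over all rounds is at most $p/\delta^2$, which gives the stated number of evaluations.

**Value of the selected set.** Fix a run of step 2 with no wrong test, ending at $y=y(T)$. Let $Z\sim Z(y)$ and
$$W=f(Z)-\kappa\big(f(Z)-h(\partial Z)\big).$$
We claim that
$$\theta\,\mathbb EW\ge(1-5\delta)\,\alpha_mf^*.\tag{6}$$

Suppose first that step 2 ends with $s(y)=k/\theta$, and put $\sigma=T-k/\theta\ge0$. By (4), $g'\ge(f^*-g)/(\lambda k)$. Integrating over $[\sigma,T]$ gives
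$$g(T)\ge\big(1-e^{-1/(\lambda\theta)}\big)f^*+e^{-1/(\lambda\theta)}g(\sigma).$$
Lemma 4 gives $\mathbb EW\ge g(T)-\lambda\kappa g(\sigma)$. By (5), $\lambda\kappa\le e^{-1/(\lambda\theta)}$, so the terms in $g(\sigma)$ can be dropped. Concavity of $1-e^{-x}$ then yields
$$\theta\,\mathbb EW\ge\theta\big(1-e^{-1/(\lambda\theta)}\big)f^*\ge\alpha_mf^*/\lambda,$$
which implies (6).

Otherwise step 2 exhausts its thresholds, so $\max_v\Delta_v(y)\le2\delta f(V)/p$. By (2), $\min(k,p)f(V)/p\le f^*$. The first inequality in (4), which also holds at $t=T$, now gives $g(T)\ge(1-2\delta)f^*$. Since $W\ge(1-\kappa)f(Z)$ and $\theta(1-\kappa)\ge\alpha_m$ by (5), we again obtain (6).

**Dealing.** We have $k/N\le\theta$, so Lemma 2 applies with our $\kappa$. By (2), $W\le f(Z)\le(N/k)f^*$. Therefore
$$\mathbb E[F(\xi)\mid Z]\ge\theta W-\Big(\theta-\frac kN\Big)W\ge\theta W-\Big(\frac{\theta N}k-1\Big)f^*.$$
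The mean and the variance of $|Z|$ are at most $k/\theta$. So $\mathbb EN\le k/\theta+1+\sqrt{k/\theta}$, and $\mathbb E[\theta N/k-1]\le2/\sqrt k$.

Combining this with (6), the failure probability $\delta$ and $F\ge0$ gives $\mathbb EF(\xi)\ge(\alpha_m-6\delta-2/\sqrt k)f^*$. ∎

### A.7 Proof of Theorem 2

If $mq\ge16/\epsilon^2$, apply Theorem 1 with accuracy $\epsilon/2$ and use $f^*\ge F(\xi^*)$.

Otherwise there are at most $(p+1)^{16/\epsilon^2}$ batches. By Hoeffding's inequality, polynomially many evaluations estimate all their values within $\epsilon f(V)/(4p)$, with probability at least $1-\epsilon/2$. We have $F(\xi^*)\ge\max_vf(\{v\})\ge f(V)/p$. So the batch with the best estimate has expected value at least $(1-\epsilon)F(\xi^*)$. ∎

### A.8 Proof of Theorem 3

We use Feige's gap instances for maximum coverage [11, Section 5]. For every $\eta>0$ there is a constant $r$ with the following property. Given $k_0$ and a set system in which each element lies in at most $r$ sets, it is NP-hard to distinguish two cases:

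- **Yes:** some $k_0$ sets cover all elements.
- **No:** any $k_0$ sets cover at most a fraction $1-1/e+\eta$ of the elements.

The frequency $r$ is constant because the number of provers and repetitions in that construction depends only on $\eta$.

We may assume that every element lies in some set. Adding copies of singletons then makes every frequency exactly $r$ without changing the optimum. Let $K$ be the family of sets and write $|K|=n+r$. Duplicate all elements equally often until their number $M$ is at least $|K|^3$.

We may also assume $\eta<1$ and $m/\eta\le k_0\le|K|$, since bounded $k_0$ can be handled by enumeration. Put $q=\lceil k_0/m\rceil$, so that $k_0\le mq\le(1+\eta)k_0$. Let $L=M^c$, where $c=\max(r+1,\lceil1/\eta\rceil)$. Asymptotic notation refers to $|K|\to\infty$.

**The graph.** Make $K$ a clique. For an element $i$, let $B_i\subseteq K$ be the sets containing $i$, and list $K\setminus B_i$ as $a_1,\dots,a_n$. Gadget $i$ has the following new nodes:

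- a clique $Y_i=\{z_1,\dots,z_n\}$, with $z_j$ joined to $B_i\cup\{a_1,\dots,a_j\}$;
- $L$ *roots*, each joined to $Y_i$;
- $L$ *stems*, each joined to $Y_i\cup B_i$;
- $L$ *tips* for each stem, each joined to that stem and to $Y_i$.

The resulting graph $H$ is connected and has polynomial size. Eliminating roots, tips, stems, $z_1,\dots,z_n$ and finally $K$ shows that it is chordal. Let $\mathcal G$ be the MEC formed by its moral orientations.

Each maximal clique has at most $n+r+1$ nodes and is associated with one gadget $i$. It has one of four forms:

- $Y_i$ with a root;
- $Y_i$ with a stem and one of its tips;
- $Y_i\cup B_i$ with a stem;
- $B_i\cup\{a_1,\dots,a_j\}\cup\{z_j,\dots,z_n\}$ for some $j$.

**The orientations.** Every moral orientation has a maximal clique with no incoming edge. Indeed, take a largest clique $Q$ with no incoming edge. If its nodes had a common neighbor, the topologically first one would have parent set $Q$ and could be added.

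Suppose $Q$ is associated with gadget $i$. We repeatedly use the rule that $a\to b$ forces $b\to d$ whenever $d$ is adjacent to $b$ but not to $a$.

The node $z_n$ lies in $Q$ and is adjacent to all of $K$. Hence all edges between $K$ and the other gadgets leave $K$. In each other gadget, the edge $a_j\to z_j$ then directs $z_j$ toward $z_1,\dots,z_{j-1}$ and all roots, stems and tips. The edges from $K$ into the stems direct each stem toward its tips. So the other gadgets are fully determined.

In gadget $i$, the clique $Q$ contains $a_j$ or $z_j$ for every $j$. If $a_j\notin Q$, then $z_j\to a_j$ directs $a_j$ toward $a_{j+1},\dots,a_n$. If $z_j\notin Q$, then $a_j\to z_j$ directs $z_j$ toward $z_1,\dots,z_{j-1}$ and all roots, stems and tips. For the remaining edges there are three cases.

1. If $B_i\subseteq Q$, every stem points to its tips. Only edges inside $Q$ are free.
2. If $Q$ contains a tip, its stem points to $B_i$. Then $B_i$ points to all $a_j$ and to all other stems, and these stems point to their tips. Only edges inside $Q$ or $B_i$ are free.
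3. If $Q$ contains a root, the edges from $z_1$ to $B_i$ direct $B_i$ toward $a_2,\dots,a_n$. We say that the DAG has *type $i$*.

Let $U_i$ consist of $Y_i$ and the roots of gadget $i$. Let $S_i$ consist of $B_i$, $a_1$, and the stems and tips of gadget $i$. A DAG has at most one type, since its source is unique. All DAGs of type $i$ agree outside $E[U_i]\cup E[S_i]$.

Conversely, any moral orientations of $H[U_i]$ and $H[S_i]$ extend to a DAG of type $i$. To extend them, order the nodes as $U_i,S_i,a_2,\dots,a_n$, followed by the other gadgets in reverse elimination order. So all types contain equally many DAGs, and each contains at least $L\,n!\cdot L^2$.

Cases 1 and 2 account for at most $3ML^2(n+r+1)!\,r!$ DAGs. A uniform DAG therefore has no type with probability $O(|K|^{r+1}/L)=O(L^{-2/3})$. Conditional on any one type, or on having no type, its entropy is $O(|K|\log|K|+\log L)$.

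Let $S_i'$ be $S_i$ without its tips. The graph $H[S'_i]$ has at most $(L+1)(r+1)!$ moral orientations, because each is determined by an ordered maximal clique with no incoming edge. A moral orientation of $H[S_i]$ whose source is not a tip is determined by its restriction to $S'_i$. There are $L^2$ tips, so given type $i$, the source of $H[S_i]$ is a tip with probability $1-O(1/L)$.

By (H1), $F_{\rm IG}(\xi)$ is the entropy of the directions of the cut edges. We now bound it in the two cases.

**Yes case.** Divide the $k_0$ covering sets among the $m$ interventions. Condition on type $i$ and on the source of $H[S_i]$ being a tip. The stem of that tip is uniform among the $L$ stems, and it is the only stem of gadget $i$ that points to the nodes of $B_i$. Some node of $B_i$ is a target and no stem is, so the cut edges identify this stem. Hence $F_{\rm IG}\ge(1-o(1))\log_2L$.

**No case.** Fix any batch. Conditioning on the type lowers the entropy by at most $\log_2(M+1)\le(\eta+o(1))\log_2L$. DAGs with no type contribute $o(1)$. At most $mq\le2|K|$ gadgets contain a target. Since $M\ge|K|^3$, their types contribute $o(\log L)$ in total.

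For any other type $i$, every cut edge whose direction is not fixed lies inside $S'_i$. The conditional entropy is therefore at most $\log_2L+O(1)$. If $B_i$ contains no target, these edges are among the $r$ edges from $a_1$ to $B_i$, and the conditional entropy is at most $r$.

Any $mq$ sets cover at most a fraction $(1+\eta)(1-1/e+\eta)$ of the elements. Consequently
$$F_{\rm IG}\le\big[(1+\eta)(1-1/e+\eta)+\eta+o(1)\big]\log_2L.$$
Taking $\eta$ small in terms of $\epsilon$ completes the proof. ∎

### A.9 Proof of Proposition 1

Take $F=F_{\rm IG}$ under the uniform prior, and put $\Phi(X)=f(V)-f(V\setminus X)$. This function is supermodular. It equals the expected logarithm of the class size after single-node interventions on all nodes outside $X$. By (3), those interventions leave undirected exactly the edges $e$ with $B(e,G)\subseteq X$.

A batch $\xi$ partitions $V$ into *atoms*, the maximal sets of nodes that lie in the same interventions. Blocks are connected, so by (3) an edge $e$ stays undirected exactly when $B(e,G)$ lies inside one atom. By (H2), the logarithm of the class size is additive over chain components. Hence $F_\infty(\xi)=-\sum_X\Phi(X)$, where $X$ ranges over the atoms of $\xi$.

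Adding an intervention $I$ splits each atom in two, so
$$F_\infty(\xi\cup\{I\})=-\sum_X\big[\Phi(X\cap I)+\Phi(X\setminus I)\big].$$
Each bracket is supermodular in $I$, so the left side is submodular. ∎
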